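\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bf Computational Limits of Oracle Inequalities under Mutual Incoherence and Restricted Isometry Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~Convex programs recover $s$-sparse signals and satisfy oracle inequalities when the coherence obeys $\mu<1/(2s-1)$. We show that, under the Gap Exponential Time Hypothesis, no polynomial-time method can relax this condition by more than a factor of two, even for well conditioned matrices. If $\mu\le(1+\varepsilon)/s$ and all $2s$-sparse eigenvalues lie in $[0.38,3.01]$, the oracle inequality is attainable with an absolute constant, and even in quasi-polynomial time. Yet no polynomial-time estimator can guarantee to beat the zero vector by a constant factor, even without noise. The same construction shows that recovery is intractable for matrices with $\mu\le 2/s$ and restricted isometry constant $\delta_{2s}\le0.745$, whereas basis pursuit succeeds for $\delta_{2s}<0.707$. More generally, the Cai--Zhang condition $\delta_{ts}<\sqrt{(t-1)/t}$ is optimal among all polynomial-time algorithms up to an additive term $1/(6t^2)$.

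\section{Introduction}\label{s1}

Many tasks in imaging, communications and statistics come down to estimating an $s$-sparse vector $x\in\R^n$ from observations
\begin{align}\label{model}
b=Ax+z,
\end{align}
where $A\in\R^{m\times n}$, $m<n$, and $z$ is noise. Let $\lambda_-(k)$ and $\lambda_+(k)$ be the minimum and the maximum of $\|Ah\|_2^2$ over $k$-sparse unit vectors $h$. If computation is free, these numbers are all that one needs to control. For $z\sim\mathcal N(0,\sigma^2I_m)$, a penalized search over all supports \cite{BM} satisfies, with high probability, the oracle inequality
\begin{align}\label{oracle}
\|\hat x-x\|_2^2\le C\log n\Big(\sigma^2+\sum_j\min\{\sigma^2,x_j^2\}\Big)
\end{align}
of Donoho and Johnstone \cite{DJ}, with $C$ depending only on $\lambda_\pm(2s)$.

Guarantees for efficient methods ask for more. One standard requirement is a small restricted isometry constant \cite{CT05,CT07,CZ}. The other is the mutual incoherence property (MIP), which asks that the following quantity be small.

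\begin{definition}[\cite{DH}]
The coherence of a matrix with unit columns $A_1,\ldots,A_n$ is $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$.
\end{definition}

Under the condition
\begin{align}\label{classical}
\mu<\frac1{2s-1},
\end{align}
basis pursuit recovers $x$ from noiseless data \cite{DH,DE,GN}, and the Dantzig selector satisfies (\ref{oracle}) \cite{CWX}. Li and Chen \cite{LC} proved stable recovery and an oracle inequality for the Lasso when $\mu<1/(4s)$, and asked for the sharp coherence bound. Stable recovery by the Lasso was later extended to (\ref{classical}) in \cite{WZWW}.

Condition (\ref{classical}) is called sharp because two $s$-sparse signals can have the same measurements when it fails \cite{CWX}. In such an example $\lambda_-(2s)=0$, so it says nothing about the matrices for which (\ref{oracle}) can be attained at all. Similarly, the sharpness of the condition $\delta_{2s}<1/\sqrt2$ in \cite{CZ} concerns only $\ell_1$ minimization. This leaves a basic question open. \emph{If $A$ is well conditioned on sparse vectors and also has coherence $O(1/s)$, does some efficient estimator satisfy the oracle inequality?}

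Sparse approximation is hard for general matrices \cite{N,FKT}. Zhang, Wainwright and Jordan \cite{ZWJ} found a gap between efficient and optimal sparse estimators for ill conditioned designs, and \cite{BDT} gives evidence of such a gap for dense estimators. The closest work to ours is that of \c Civril \cite{C}, who derived hardness at coherence $s^{-1+\varepsilon}$ from the Unique Games Conjecture. He also posed the challenge of finding complexity barriers in terms of the restricted isometry constant. Recently Lin, Mirrokni and Woodruff \cite{LMW} obtained a conditional lower bound for sparse least squares with a large restricted condition number. None of these results treats well conditioned matrices of coherence $O(1/s)$.

We answer the question in the negative, under the following standard assumption.

\medskip
\noindent\textbf{Gap-ETH} (\cite{D,MR}, in the randomized form of \cite{CCK}). \emph{There is $\varepsilon_0\in(0,1)$ with the following property. Consider 3-CNF formulas in $\nu$ variables, each occurring at most $1/\varepsilon_0$ times. No randomized algorithm running in time $O(2^{\varepsilon_0\nu})$ distinguishes, with probability $2/3$, satisfiable formulas from those for which every assignment violates more than $\varepsilon_0\nu$ clauses.}

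\medskip
The bound on occurrences is no restriction, by the linear-size reduction of \cite{PY}.

Our matrices come from the Fourier transform over a finite field, where a subspace and its annihilator are extremal for the uncertainty principle \cite{DS}. We hide an assignment in a subspace. The main difficulty is that a lower bound on $\lambda_-(2s)$ must hold on \emph{all} supports, so every competing subspace, and every approximate one, has to be destroyed. For this we borrow several ideas: packing assignments into permutations \cite{CFG}, isolation by hashing \cite{VV,CIKP}, and the strength of agreement tests over large fields \cite{RS}.

The rest of the paper is arranged as follows. Section \ref{s2} proves the hardness of recovery. Section \ref{s3} shows that, for well conditioned matrices with $\mu\le(1+\varepsilon)/s$, inequality (\ref{oracle}) is attainable in quasi-polynomial but not in polynomial time. Section \ref{s4} gives the consequences for the restricted isometry property, and Section \ref{s5} lists what remains open.

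We write $y_{\max(k)}$ for $y$ with all but its $k$ largest entries in modulus set to zero, and $\chi_S$ for the indicator of $S$. In lower bounds, the entries of $A$ and $Ax$ are rationals of at most $n$ bits. For a prime $q$, orthogonality in $\F_q^D$ refers to the standard product $p\cdot\xi$.

\section{Hardness of Stable Recovery}\label{s2}

We state the main result in Subsection \ref{s2.1}. Its two ingredients occupy Subsections \ref{s2.2} and \ref{s2.3}, and the proof is completed in Subsection \ref{s2.4}.

\subsection{Main Result}\label{s2.1}

Put
$$
\kappa(\beta,t)=\frac{1+\beta t-\sqrt{(1+\beta t)^2-4\beta}}2 .
$$

\begin{theorem}\label{main}
Assume Gap-ETH. Fix an integer $t\ge2$, a rational $\beta\in[1/t,1]$ and $\varepsilon\in(0,1)$. There is $c>0$ such that no randomized algorithm running in time $O(n^{c\log\log n})$ solves every instance of the following problem with probability at least $\varepsilon$.

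The input consists of $s$, a matrix $A\in\R^{m\times n}$ with $m<n$ and unit columns satisfying
\begin{align}\label{class}
\mu\le\frac{2-\beta+\varepsilon}s,\qquad
\kappa(\beta,t)-\varepsilon\le\lambda_-(ts)\le\lambda_+(ts)\le1+\beta t+\varepsilon,
\end{align}
and $b=Ax$, where $x$ is $s$-sparse, $\|x\|_2^2\ge s/2$ and $\|b\|_2^2\le\beta\|x\|_2^2$. The task is to find a vector $\hat x$, not necessarily sparse, with
$$
\|\hat x-x\|_2\le(1-\varepsilon)\|x\|_2 .
$$
\end{theorem}

The cases of most interest are $\kappa(1,2)=(3-\sqrt5)/2$ and $\kappa(1/t,t)=1-\sqrt{(t-1)/t}$.

\subsection{Sets with Many Orthogonal Pairs}\label{s2.2}

Define $\phi:\F_q\to\R$ by $\phi(0)=1$ and $\phi(a)=-1/(q-1)$ for $a\neq0$. This is the average of the nontrivial characters of $\F_q$. Hence the matrix $(\phi(p\cdot\xi))_{p,\xi\in\F_q^D}$ has operator norm at most $q^{D/2}$. Applying it to $\chi_P$ shows that, for nonempty $P\subset\F_q^D$ and $\theta\ge2/(q-1)$,
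\begin{align}\label{count}
\#\{\xi:|P\cap\xi^\perp|\ge\theta|P|\}\le\frac{4q^D}{\theta^2|P|}.
\end{align}
The next lemma says that near equality forces a subspace. It is essential that $\gamma$ does not depend on $q$.

\begin{lemma}\label{pairs}
For every $T\ge1$ there is $\gamma>0$ such that the following holds for all primes $q\ge q_0(T)$ and all $1\le d\le D$. Suppose that $P,\Xi\subset\F_q^D$, $|P|\le Tq^d$, $|\Xi|\le Tq^{D-d}$, and at least $q^D/T$ pairs in $P\times\Xi$ are orthogonal. Then some $d$-dimensional subspace $L$ satisfies $|P\cap L|\ge\gamma q^d$. Such an $L$ can be found in time $q^{O(D)}$.
\end{lemma}

\begin{proof}
We have $|P|\ge q^d/T^2$ and $|\Xi|\ge q^{D-d}/T^2$, and the fraction of orthogonal pairs is at least $\rho=T^{-3}$. Let $\omega$ be the uniform probability measure on $P$. Choose $\xi,\xi'\in\Xi$ and $a\in\F_q\setminus\{0\}$ independently and uniformly, and put $\zeta=\xi+a\xi'$. By Jensen's inequality,
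$$
\mathbb E\,\omega(\zeta^\perp)\ge\mathbb E\,\omega(\xi^\perp\cap\xi'^\perp)\ge\rho^2 .
$$
If $p\cdot\xi\ne0$, at most one $a$ gives $p\cdot\zeta=0$. So $\mathbb E\,\omega(\zeta^\perp\setminus\xi^\perp)\le1/(q-1)$. For large $q$, the two inequalities
\begin{align}\label{good}
\omega(\zeta^\perp)\ge\rho^2/2,\qquad\omega(\zeta^\perp\setminus\xi^\perp)\le q^{-1/2}
\end{align}
therefore hold together with probability at least $\rho^2/4$. Fix an $a$ for which this remains true.

By (\ref{count}), at most $16\rho^{-4}T^2q^{D-d}$ vectors $\zeta$ satisfy the first inequality. Thus, with $c_1=c_1(T)>0$, some $\zeta$ arises from at least $c_1q^{D-d}$ pairs $(\xi,\xi')$ satisfying (\ref{good}). These pairs have distinct first entries. Fix this $\zeta$, put $P'=P\cap\zeta^\perp$, and let $\Xi'$ be the set of $\xi\in\Xi$ satisfying (\ref{good}). After decreasing $c_1$,
$$
|P'|\ge c_1q^d,\qquad|\Xi'|\ge c_1q^{D-d},
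$$
and at most a fraction $2\rho^{-2}q^{-1/2}$ of the pairs in $P'\times\Xi'$ are not orthogonal.

Next we use a classical small-doubling argument. Let
$$
Z(\theta)=\{p\in\F_q^D:|\Xi'\setminus p^\perp|\le\theta|\Xi'|\}.
$$
These sets are closed under scalar multiplication, and $Z(\theta)+Z(\theta')\subset Z(\theta+\theta')$. For $\theta_0=4\rho^{-2}q^{-1/2}$, Markov's inequality and (\ref{count}) give
$$
|P'\cap Z(\theta_0)|\ge c_1q^d/2,\qquad|Z(1/2)|\le16q^d/c_1 .
$$
Hence, for large $q$, some $\theta=4^j\theta_0\le1/8$ with $j\ge0$ has $|Z(4\theta)|<2|Z(\theta)|$.

If $p\in Z(3\theta)$, the subsets $p+Z(\theta)$ and $Z(\theta)$ of $Z(4\theta)$ must meet, so $p\in Z(2\theta)$. It follows that $Z(2\theta)+Z(\theta)\subset Z(2\theta)$, and the span $L$ of $Z(\theta)$ lies in $Z(2\theta)$. Therefore
$$
c_1q^d/2\le|P\cap L|\le|L|\le16q^d/c_1,
$$
which forces $\dim L=d$ for large $q$. To find $L$, try all $\zeta$ and $j$.
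\end{proof}

\subsection{Hiding a Unique Subspace}\label{s2.3}

In this subsection, formulas are as in Gap-ETH and $\nu$ is large.

\begin{proposition}\label{hide}
There is an integer $r=r(\varepsilon_0)\ge1$ with the following property. For each fixed prime $q>4r+2$, a randomized algorithm maps a formula in $\nu$ variables, in time $q^{O(D)}$, to a set $U\subset\F_q^D$, where $D=(r+1)d$ and $d=\Theta(\nu/\log\nu)$. If the formula is satisfiable, then with probability at least $2^{-\varepsilon_0\nu/3}$ there is a $d$-dimensional subspace $L_0$ such that
\begin{itemize}
\item[(1)] $|L_0\setminus U|\le q^{d-4}$;
\item[(2)] $|L\cap U|\le(4r+2)q^{d-1}$ for every $d$-dimensional subspace $L\ne L_0$;
\item[(3)] from $L_0$ and the random choices one can compute, in time $q^{O(D)}$, an assignment violating at most $\varepsilon_0\nu$ clauses.
\end{itemize}
\end{proposition}

We first describe the candidate subspaces. Divide $\{1,\ldots,d\}$ into blocks of size $\Delta$, and let $\Pi$ be the group of permutations that map every block to itself. Write points of $\F_q^D$ as $p=(u,a_1,\ldots,a_r)$ with $u,a_i\in\F_q^d$. Given permutations $\tau_1,\ldots,\tau_r$ of $\{1,\ldots,d\}$, put
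$$
L_\pi=\{(u,\,u\circ\tau_1\circ\pi,\ldots,u\circ\tau_r\circ\pi):u\in\F_q^d\},\qquad\pi\in\Pi .
$$

Two lemmas are needed. The first will show that equations of bounded degree can single out the spaces $L_\pi$. It is a bound of Kruskal type; see \cite{LP} for general results of this kind.

\begin{lemma}\label{power}
Let $l\ge1$ and let $q>2l$ be prime. Let $\mathcal A$ and $\mathcal B$ be multisets of $k$ linear forms each on a finite-dimensional $\F_q$-space, with no form in common. If $\sum_{f\in\mathcal A}f^e=\sum_{f\in\mathcal B}f^e$ for $1\le e\le2l$, then $\mathcal A\cup\mathcal B$ spans a space of dimension at most $2k/l$.
\end{lemma}

\begin{proof}
Let $m_f$ be the multiplicity of $f$ in $\mathcal A$ minus its multiplicity in $\mathcal B$, and let $Z=\{f:q\nmid m_f\}$. We have $\sum_f m_f=0$, and since $q>2l$, polarization gives $\sum_{f\in Z}m_fR(f)=0$ for every polynomial $R$ of degree at most $2l$ on the space of forms. So no such $R$ is nonzero at exactly one point of $Z$.

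Choose a subspace $V$ of forms maximizing $|Z\cap V|-l\dim V$, and suppose that $Z\not\subset V$. By maximality, the size of any subset of $Z\setminus V$ is at most $l$ times its rank modulo $V$. The Rado--Horn theorem \cite{H} states that a family with this property can be partitioned into $l$ sets $I_1,\ldots,I_l$, each linearly independent modulo $V$.

Start with $R=1$. For $i=1,\ldots,l$, if $R$ is nonzero at some $f\in I_i$, multiply $R$ by a linear function that vanishes on $V$ and on $I_i\setminus\{f\}$ but not at $f$. The final $R$ vanishes on $V$. It is nonzero at the last chosen $f$, and at no more than one point of each $I_i$. After multiplication by at most $l-1$ affine functions, it is nonzero at exactly one point of $Z$. This is a contradiction.

Thus $Z\subset V$, and comparison with the zero subspace gives $\dim V\le|Z|/l$. Since $\sum_f|m_f|=2k$, at most $(2k-|Z|)/q$ distinct forms of $\mathcal A\cup\mathcal B$ lie outside $Z$. The claim follows.
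\end{proof}

The second lemma says that different spaces $L_\pi$ are far apart.

\begin{lemma}\label{expand}
Let $\eta\in(0,1/2]$ and let $K\ge1$ be an integer. There is $r=r(\eta,K)$ such that, for large $d$ and $\Delta\le d^{1/3}$, independent uniform permutations $\tau_1,\ldots,\tau_r$ have the following property with probability at least $1/2$. Whenever $\pi,\pi'\in\Pi$ differ in $j\ge1$ places,
\begin{align}\label{codim}
d-\dim(L_\pi\cap L_{\pi'})\ge\min\{Kj/2,\,(1-\eta)d\}.
\end{align}
\end{lemma}

\begin{proof}
Put $\alpha=1/(2K)$ and consider three events.
\begin{itemize}
\item[(a)] $|\bigcup_i\tau_iS|\ge K|S|$ whenever $|S|\le\alpha d$.
\item[(b)] $\sum_i|\tau_iS\cap S'|\ge r\alpha|S'|/2$ whenever $|S|\ge\alpha d$ and $|S'|\ge\eta d/3$.
\item[(c)] At most $\eta d/3$ points belong to a set $\tau_iB\cap\tau_{i'}B'$ of size at least two, where $i\ne i'$ and $B,B'$ are blocks.
\end{itemize}
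Event (a) fails with probability at most
$$
\sum_{1\le j\le\alpha d}\binom dj\binom d{Kj}\Big(\frac{Kj}d\Big)^{rj}\le\sum_{j\ge1}\big(e^{2K}2^{2K-r}\big)^j .
$$
By the Chernoff bound for sampling without replacement, (b) fails with probability at most $4^d\exp(-r\alpha\eta d/24)$. The expected number of points counted in (c) is $O(r^2\Delta^2)=o(d)$. So for a large constant $r\ge6/(\alpha\eta)$, all three events hold with probability at least $1/2$.

Let $\rho=\pi'\pi^{-1}$ and let $S$ be the set of the $j$ points that it moves. Then $\dim(L_\pi\cap L_{\pi'})$ is the number of components of the graph on $\{1,\ldots,d\}$ with edges $\{\tau_ik,\tau_i\rho k\}$, $k\in S$, $i\le r$. If $j\le\alpha d$, then by (a) at least $Kj$ vertices are not isolated, so there are at most $d-Kj/2$ components.

If $j>\alpha d$, then by (b) all but $\eta d/3$ vertices lie in at least $3/\eta$ of the sets $\tau_iS$. As $\rho$ preserves blocks, (c) shows that all but $2\eta d/3$ vertices have at least $3/\eta$ distinct neighbors. So there are at most $\eta d$ components.
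\end{proof}

We can now prove the proposition.

\begin{proof}[Proof of Proposition \ref{hide}]
Let $\eta\le\varepsilon_0/20$ be the reciprocal of an integer, let $K=54/\eta$, and take $r$ from Lemma \ref{expand}. Put
$$
w=\Big\lfloor\frac{\log_2\nu}8\Big\rfloor,\qquad\Delta=2^w,\qquad
d=\Delta\Big(\Big\lceil\frac\nu{w\Delta}\Big\rceil+\Big\lceil\frac2{\varepsilon_0}\Big\rceil\Big).
$$
Then $d^{1/9}\le\Delta\le d^{1/3}$, $\Delta^d=2^{\nu+o(\nu)}$ and $q^d=2^{o(\nu)}$. Choose $\tau_1,\ldots,\tau_r$ at random, and condition on (\ref{codim}).

\medskip
\textbf{Step 1: Encoding.} Store each variable at one of the positions $1,\ldots,d$, with at most $w$ variables per position, so that variables sharing a clause lie in different blocks. This can be done greedily, because fewer than $\nu/(w\Delta)$ blocks are full and at most $2/\varepsilon_0$ are forbidden at any time.

For each position $j$, choose a uniformly random bijection $\psi_j$ from its block onto $\{0,1\}^w$. A permutation $\pi\in\Pi$ defines an assignment: the variables stored at $j$ receive the bits of $\psi_j(\pi j)$. Let $v(\pi)$ be the number of clauses it violates, and put
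$$
\Pi_k=\{\pi\in\Pi:v(\pi)\le k\eta\varepsilon_0\nu\},\qquad0\le k\le1/\eta .
$$
Fix a satisfying assignment, with unused bits equal to zero. The preimages of its words under the $\psi_j$ are independent and uniform in their blocks. They define an element of $\Pi$ with probability $(\Delta!/\Delta^\Delta)^{d/\Delta}\ge e^{-d}$. We condition on this event, so that $\Pi_0\ne\emptyset$.

\medskip
\textbf{Step 2: Isolation.} Since $|\Pi|\le\Delta^d$, some $k<1/\eta$ satisfies $|\Pi_{k+1}|\le\Delta^{\eta d}|\Pi_k|$. Let $Q$ be the least power of $q$ with $Q^{(1-\eta)d}\ge\Delta^{\eta d}|\Pi_{k+1}|$. Then
\begin{align}\label{Q}
\Delta^\eta\le Q\le q\Delta^3,\qquad
Q^d\le q^d\big(\Delta^{2\eta d}|\Pi_k|\big)^{1/(1-\eta)}\le q^d\Delta^{6\eta d}|\Pi_k| .
\end{align}
The algorithm guesses $k$ and $Q$, and is right with probability $\Omega(1/\log\nu)$. It then chooses a uniformly random matrix $H$ over $\F_q$ with $\log_qQ$ rows and $D$ columns.

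Say that $\pi$ survives if $L_\pi\subset\ker H$. This has probability $Q^{-d}$. Given that $\pi$ survives, $\pi'$ survives with probability $Q^{\dim(L_\pi\cap L_{\pi'})-d}$. At most $d^{2j}$ permutations differ from $\pi$ in $j$ places, and $Q^{K/2}\ge d^3$. By (\ref{codim}), the conditional expected number of other survivors in $\Pi_{k+1}$ is therefore at most
$$
\sum_{j\ge1}d^{-j}+|\Pi_{k+1}|Q^{-(1-\eta)d}\le\frac12 .
$$
Summing disjoint events over $\pi\in\Pi_k$, we find that with probability at least $|\Pi_k|Q^{-d}/2$ there is $\pi_0\in\Pi_k$ which is the only survivor in $\Pi_{k+1}$.

By (\ref{Q}), all the events required so far hold together with probability at least $2^{-6\eta\nu-o(\nu)}\ge2^{-\varepsilon_0\nu/3}$. Put $L_0=L_{\pi_0}$. This space determines $\pi_0$, which gives (3).

\medskip
\textbf{Step 3: Estimating $v(\pi)$ from one point.} For a literal $y$ whose variable is stored at position $j$, let $B_y$ be the set of $j'$ in the block of $j$ for which $\psi_j(j')$ makes $y$ false. For $p=(u,a_1,\ldots,a_r)$ define
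$$
\hat y(p)=\sum_{j'\in B_y}\phi\big(a_1(j)-u(\tau_1j')\big),\qquad
\hat v(p)=\sum_{\text{clauses }\mathcal C}\ \prod_{y\in\mathcal C}\hat y(p).
$$
We may assume that no clause repeats a variable. Let $p$ be uniform in $L_\pi$, so that $a_1(j)=u(\tau_1\pi j)$. The term $j'=\pi j$, if present, equals $1$, and all other terms have mean zero. So $\mathbb E\hat y$ is the indicator that $y$ is false.

Literals stored in different blocks depend on disjoint coordinates of $u$, whence $\mathbb E\hat v=v(\pi)$. Each of the $O(\nu)$ products is bounded by $\Delta^3$ and is independent of all but $O(w\Delta)$ others. Thus, uniformly in $\pi$,
\begin{align}\label{var}
\operatorname{Var}\hat v=O(\nu w\Delta^7)=o(\nu^2).
\end{align}

\medskip
\textbf{Step 4: The set $U$.} Let $U$ consist of the points $p$ that satisfy $Hp=0$, the inequality $\hat v(p)\le(k+\frac12)\eta\varepsilon_0\nu$, and the equations
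\begin{align}
\sum_ja_i(j)^e&=\sum_ju(j)^e&&(i\le r,\ 1\le e\le4r+2),\label{T1}\\
\sum_ja_1(j)^2a_i(j)&=\sum_ju(\tau_1j)^2u(\tau_ij)&&(i\le r),\label{T2}\\
\sum_{j\in B}a_1(j)&=\sum_{j\in B}u(\tau_1j)&&(B\text{ a block}).\label{T3}
\end{align}
All the equations hold on $L_0$. So (1) follows from (\ref{var}) and Chebyshev's inequality.

For (2), let $\dim L=d$ and $|L\cap U|>(4r+2)q^{d-1}$. A nonzero polynomial of degree at most $4r+2$ on $L$ has at most $(4r+2)q^{d-1}$ zeros. So $Hp=0$ and (\ref{T1})--(\ref{T3}) hold identically on $L$.

Regard the coordinates as linear forms on $L$. For each $i$, cancel the common elements of the multisets $\{u(j)\}_j$ and $\{a_i(j)\}_j$, leaving $k_i$ forms in each. Let $k_{i_0}$ be the largest of the $k_i$. Every coordinate is either one of the $d-k_{i_0}$ forms cancelled for $i_0$, or a form left over for some $i$. By (\ref{T1}) and Lemma \ref{power} with $l=2r+1$,
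$$
d=\dim L\le d-k_{i_0}+\frac{2rk_{i_0}}{2r+1}.
$$
Hence all $k_i$ vanish. The forms $u(j)$ are therefore a basis, and $a_i=u\circ\tau_i\circ\pi_i$ on $L$ for some permutations $\pi_i$.

The monomial $u(j)^2u(j')$ determines the ordered pair $(j,j')$, so (\ref{T2}) gives $\pi_i=\pi_1=:\pi$. By (\ref{T3}), $\pi\in\Pi$. Thus $L=L_\pi$, and $\pi$ survives. If $\pi\notin\Pi_{k+1}$, then (\ref{var}) would give $|L\cap U|=o(q^d)$, a contradiction. So $\pi=\pi_0$, which proves (2).
\end{proof}

\subsection{The Measurement Matrix}\label{s2.4}

\begin{proof}[Proof of Theorem \ref{main}]
We choose a large constant $T\ge\max\{3t,16/\varepsilon^2\}$, then a prime $q$ large in terms of $T$ and $r$, and finally let $\nu$ be large. In particular $(4r+2)/q<\gamma(T)$. Let $U$ be the output of Proposition \ref{hide}, and put $N=q^{D-d}$. The construction below uses only $U$. In its analysis we assume that $L_0$ exists.

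\medskip
\textbf{Step 1: Construction.} The columns are indexed by a disjoint union $\Omega=\Omega_1\cup\Omega_2$. Each index $j$ carries a point $p_j\in\F_q^D$ and a weight $g_j$, as follows.
\begin{itemize}
\item $\Omega_1$ contains $q^{D-2d}$ copies of weight $1$ of each point of $U$, and $M=q^{D-2d+2}$ copies of weight $1/q$ of each point outside $U$.
\item $\Omega_2$ contains one copy of weight $1$ of each point of $\F_q^D$.
\end{itemize}
The squared weights of the copies of any point in $\Omega_1$ sum to $q^{D-2d}$. Define the symmetric matrix $F$ by
$$
F_{jk}=\frac{g_jg_k}N\,\phi(p_j\cdot p_k)
$$
if $j$ and $k$ lie in different parts, and $F_{jk}=0$ otherwise. Then $\|F\|_{2\to2}\le N^{-1}q^{(D-2d)/2}q^{D/2}=1$.

To equalize the diagonal, let $W$ be zero except for one diagonal block
$$
\frac{\beta(1-q^{-2})}{2N}\cdot\frac{MI-\mathbf 1\mathbf 1^*}{M-1}
$$
on the copies in $\Omega_1$ of each point outside $U$. Then $0\preceq W\preceq I/N$, and
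$$
G=\frac{2N}{2N+\beta}\Big(I-F+W+\frac\beta{2N}gg^*\Big)
$$
has unit diagonal.

Every rational positive semidefinite matrix can be written as $A_0^*A_0$ with $A_0$ rational, in polynomial time. Indeed, use symmetric Gaussian elimination, and write each pivot $a/a'=aa'/a'^2$ as a sum of rational squares by expanding $aa'$ in binary. We thus obtain rational $A_0$ and $e_0$ with
$$
A_0^*A_0=\frac{2N}{2N+\beta}(I-F+W),\qquad\|e_0\|_2^2=\frac\beta{2N+\beta}.
$$
Set
$$
A=\begin{pmatrix}A_0\\ e_0g^*\end{pmatrix},\qquad b=\begin{pmatrix}0\\2Ne_0\end{pmatrix},\qquad s=2N+\frac N{q^2}.
$$
Then $A^*A=G$.

Let $x^{(1)}$ be the restriction of $g$ to $\{j\in\Omega_1:p_j\in L_0\}$, and $x^{(2)}$ its restriction to $\{j\in\Omega_2:p_j\in L_0^\perp\}$. Both have squared norm $N$. The average of $\phi(p\cdot\xi)$ over $\xi$ in a subspace $L$ is $\chi_{L^\perp}(p)$, so $F$ interchanges $x^{(1)}$ and $x^{(2)}$. For $x=x^{(1)}+x^{(2)}$ we get $Fx=x$, $Wx=0$ and $\langle g,x\rangle=2N$. Therefore
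$$
Ax=b,\qquad\|x\|_2^2=2N\ge s/2,\qquad\|b\|_2^2\le\beta\|x\|_2^2 .
$$
By Proposition \ref{hide}(1), $\|x\|_0\le2N+q^{d-4}M=s$.

\medskip
\textbf{Step 2: Coherence.} Within either part, the off-diagonal entries of $G$ have modulus at most $1/(2N)$. Between the parts they have modulus at most $|\beta-2\phi(p_j\cdot p_k)|/(2N)$. Since $\beta\le1$, we get $\mu s\le2-\beta+O(1/q)$.

\medskip
\textbf{Step 3: Reduction to a matrix of low rank.} Put
$$
F_0=\frac1N\big(x^{(1)}x^{(2)*}+x^{(2)}x^{(1)*}\big),
$$
and let $R\subset\Omega$ with $|R|\le ts\le3tN$. We bound the Frobenius norm of the principal submatrix $(F-F_0)_{RR}$.

For $j\in\Omega_1$ and $k\in\Omega_2$, the entry $N(F-F_0)_{jk}$ vanishes if $p_j\in L_0$ and $p_k\in L_0^\perp$. It has modulus at most $1/(q-1)$ if $p_j\notin U$ or $p_j\cdot p_k\ne0$. In the remaining cases it equals $1$, and we count these pairs in $R$.

Suppose first that $p_j\in L_0\cap U$. Then $p_k\notin L_0^\perp$, so each $k$ is paired with at most $N/q$ indices $j$. This gives at most $3tN^2/q$ pairs.

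Suppose next that $p_j\in U\setminus L_0$. Let $\Xi=\{p_k:k\in R\cap\Omega_2\}$. Let $P$ consist of the $3tq^d$ points of $U\setminus L_0$ that are orthogonal to the most elements of $\Xi$, or of all its points if there are fewer. The set $R$ contains at most $q^{D-2d}$ copies of each point of $U$ in $\Omega_1$, and at most $3tq^d\cdot q^{D-2d}$ indices in all. So the number of pairs is at most $q^{D-2d}$ times the number of orthogonal pairs in $P\times\Xi$.

The latter number is less than $q^D/T$. Otherwise Lemma \ref{pairs} would give a $d$-dimensional $L$ with $|L\cap P|\ge\gamma q^d$. Then $L\ne L_0$, contrary to Proposition \ref{hide}(2). This case therefore contributes at most $N^2/T$ pairs, and
\begin{align}\label{frob}
\|(F-F_0)_{RR}\|_F^2\le2\Big(\frac{9t^2}{(q-1)^2}+\frac{3t}q+\frac1T\Big).
\end{align}

\medskip
\textbf{Step 4: Sparse eigenvalues.} Let $f,f_1,f_2$ be the restrictions to $R$ of $g,x^{(1)},x^{(2)}$, divided by $\sqrt{2N}$. Then $f_1$ and $f_2$ are restrictions of $f$ to disjoint sets, and
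$$
\alpha_i:=\|f_i\|_2^2\le\frac12,\qquad\|f\|_2^2\le t':=\frac{ts}{2N}=t\Big(1+\frac1{2q^2}\Big).
$$
Let $h$ be a unit vector supported on $R$. By (\ref{frob}), for large $T$ and $q$ the number $\|Ah\|_2^2$ differs by at most $\varepsilon/2$ from
$$
\mathcal Q(h)=1-4\langle h,f_1\rangle\langle h,f_2\rangle+\beta\langle h,f\rangle^2 .
$$

For the upper bound, write $h=\theta f+h'$ with $h'\perp f$, and $\langle h',f_i\rangle=\alpha_im_i$. Then
\begin{align*}
-4\langle h,f_1\rangle\langle h,f_2\rangle&=-4\alpha_1\alpha_2(\theta+m_1)(\theta+m_2)\le\alpha_1\alpha_2(m_1-m_2)^2\\
&\le\alpha_1m_1^2+\alpha_2m_2^2\le\|h'\|_2^2 .
\end{align*}
Also $\beta\langle h,f\rangle^2\le\beta t'\|\theta f\|_2^2$. As $\beta t'\ge1$, we obtain $\mathcal Q(h)\le1+\beta t'$.

For the lower bound, put $f_0=f_1+f_2$ and $\alpha=\|f_0\|_2^2=\langle f_0,f\rangle\le1$. Then
$$
\mathcal Q(h)\ge1-h^*(f_0f_0^*-\beta ff^*)h .
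$$
By appending a coordinate on which $h$ and $f_0$ vanish, we may assume that $\|f\|_2^2=t'$. The nonzero eigenvalues $y$ of $f_0f_0^*-\beta ff^*$ then satisfy
$$
y^2+(\beta t'-\alpha)y-\beta\alpha(t'-\alpha)=0 .
$$
Since $t'\ge2$, the left side decreases in $\alpha\in[0,1]$ for each $y\ge0$. So the nonnegative root is largest at $\alpha=1$, where it equals $1-\kappa(\beta,t')$. Hence $\mathcal Q(h)\ge\kappa(\beta,t')$. This proves (\ref{class}) for large $q$.

To obtain $m<n$, replace $A$ by its direct sum with $[I,\mathcal H]$, and pad $b$ and $x$ with zeros. Here $\mathcal H$ is the normalized Walsh--Hadamard matrix whose order is the first power of $4$ exceeding $|\Omega|^4$, the number of rows of $A$, and all bit lengths. The new block is rational and has coherence at most $|\Omega|^{-2}$, so (\ref{class}) is preserved. We still have $n=q^{O(D)}$.

\medskip
\textbf{Step 5: Decoding.} Suppose that $\|\hat x-x\|_2\le(1-\varepsilon)\|x\|_2$. Define functions on $\F_q^D$ by
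$$
y_1(p)=q^{2d-D}\sum_{j\in\Omega_1,\,p_j=p}g_j\hat x_j,\qquad y_2(p_k)=\hat x_k\quad(k\in\Omega_2).
$$
Put $\Lambda_1=L_0$ and $\Lambda_2=L_0^\perp$. By the Cauchy--Schwarz inequality,
$$
\sum_{i=1}^2\frac{\|y_i-\chi_{\Lambda_i}\|_2^2}{|\Lambda_i|}\le\frac{\|\hat x-x\|_2^2}N\le2(1-\varepsilon)^2 .
$$
So one of the two terms is at most $(1-\varepsilon)^2$. For that $i$, the set $X_i=\{p:y_i(p)\ge\varepsilon/2\}$ satisfies
$$
|X_i|\le16|\Lambda_i|/\varepsilon^2,\qquad|X_i\cap\Lambda_i|\ge\varepsilon|\Lambda_i|/2 .
$$

We try both values of $i$. For $i=1$, take $P=X_1\cap U$, and let $\Xi$ consist of the $N$ vectors orthogonal to the most points of $P$. For $i=2$, take $\Xi=X_2$, and let $P$ consist of the $\min\{q^d,|U|\}$ points of $U$ orthogonal to the most elements of $\Xi$. For the correct $i$, comparison with $L_0^\perp$ or with $L_0\cap U$ shows that $P\times\Xi$ has at least $\varepsilon q^D/4$ orthogonal pairs.

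Lemma \ref{pairs} now finds a $d$-dimensional $L$ with $|L\cap U|\ge\gamma q^d$. By Proposition \ref{hide}, $L=L_0$, and we obtain an assignment violating at most $\varepsilon_0\nu$ clauses.

\medskip
Finally, suppose that the algorithm in the theorem exists. Since $\log n=O(\nu/\log\nu)$, one run of the construction, the algorithm (stopped at its time bound) and the decoder takes time $O(2^{\varepsilon_0\nu/3})$ if $c$ is small enough. Make $\lceil2\varepsilon^{-1}2^{\varepsilon_0\nu/3}\rceil$ independent runs, and accept if one of them yields an assignment violating at most $\varepsilon_0\nu$ clauses. A satisfiable formula is accepted with probability at least $1-e^{-2}$. A formula with no such assignment is never accepted. This contradicts Gap-ETH.
\end{proof}

\section{Oracle Inequality}\label{s3}

Throughout this section, $z\sim\mathcal N(0,\sigma^2I_m)$ in (\ref{model}), and $\sigma>0$ is known.

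\subsection{Polynomial-Time Estimators}

The next theorem rules out (\ref{oracle}) even if $\log n$ is replaced by an arbitrary power of $n$.

\begin{theorem}\label{nooracle}
Assume Gap-ETH, and fix $\varepsilon>0$ and an integer $a\ge1$. No randomized estimator running in time $n^{o(\log\log n)}$ satisfies
$$
\|\hat x-x\|_2^2\le n^a\Big(\sigma^2+\sum_j\min\{\sigma^2,x_j^2\}\Big)
$$
with probability at least $1/2$ for all $\sigma\in[n^{-a},1]$, all $s$-sparse $x$, and all $A$ with unit columns such that
\begin{align}\label{nice}
\mu\le\frac{1+\varepsilon}s,\qquad0.38\le\lambda_-(2s)\le\lambda_+(2s)\le3.01 .
\end{align}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le10^{-3}$. Then (\ref{class}) with $t=2$ and $\beta=1$ implies (\ref{nice}). Given an instance of Theorem \ref{main}, add Gaussian noise of level $\sigma=n^{-a}$ and run the estimator. The digits of the noise that it reads can be sampled on demand with negligible error. Its squared error is at most $(s+1)n^{-a}$, which is less than $\|x\|_2^2/4$ for large $n$. This contradicts Theorem \ref{main}.
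\end{proof}

\subsection{Quasi-Polynomial-Time Estimators}

Slightly more time suffices on the same class. In particular, Theorem \ref{nooracle} cannot be expected to follow from an NP-hardness proof.

\begin{theorem}\label{quasi}
Let $K\ge1$ and $\kappa\in(0,1]$. There are $C=C(K,\kappa)$ and an estimator with the following property. If $A$ has unit columns, $\mu\le K/s$, $\lambda_-(2s)\ge\kappa$ and $x$ is $s$-sparse, then (\ref{oracle}) holds with probability at least $1-1/\sqrt{\pi\log n}$. The running time is $n^{C\log n}$ times a polynomial in the input length.
\end{theorem}

The proof combines iterative hard thresholding \cite{BD} with Maurey's sampling argument \cite{P}.

\begin{proof}
Constants $C$ depend only on $K$ and $\kappa$. We work on the event $\|A^*z\|_\infty\le\sigma\sqrt{2\log n}$, which has at least the stated probability. As in \cite{CWX,LC}, let $x'$ keep the entries of $x$ of modulus at least $\sigma$, and put $k=\|x'\|_0$. Then
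$$
\|A^*(b-Ax')\|_\infty\le\eta:=\sigma\big\lceil\sqrt{2\log n}+1+K\big\rceil .
$$
Let $J(y)=\|b-Ay\|_2^2+2\kappa^{-1}\eta^2\|y\|_0$. For $s$-sparse $y$ and $h=x'-y$,
$$
2|\langle A^*(b-Ax'),h\rangle|\le\frac\kappa2\|h\|_2^2+\frac{2\eta^2}\kappa(\|y\|_0+k).
$$
Together with $\lambda_+(2s)\le1+2K$, this gives
\begin{align}\label{J}
\frac\kappa2\|h\|_2^2-\frac{4k\eta^2}\kappa\le J(y)-J(x')\le(2+2K)\|h\|_2^2+\frac{4\eta^2}\kappa\|y\|_0 .
\end{align}

Put $E=A^*A-I$, $M_1=\lceil C\log n\rceil$ and $M_2=\lceil C\log(n+\|b\|_2/\sigma)\rceil$. Start from $y=0$ and repeat the following step $M_2$ times. Form all vectors
$$
y'=\big(y+A^*(b-Ay)-Ev\big)_{\max(k')},\qquad v=\frac\rho{M_1}\sum_{i=1}^{M_1}v_i,
$$
where $0\le k'\le s$, $\rho\in\{\sigma,2\sigma,\ldots,2^{M_2}\sigma\}$, and each $v_i$ is zero or a signed coordinate vector. Replace $y$ by the minimizer of $J$ among $y$ and these vectors. The running time is as claimed.

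Since $J(y)\le\|b\|_2^2$, (\ref{J}) shows that some admissible $\rho$ satisfies $\|h\|_1\le\rho\le2\|h\|_1+\sigma$. Draw the $v_i$ independently with mean $h/\rho$. By Hoeffding's inequality, some outcome has
$$
\|E(h-v)\|_\infty\le\mu\rho\sqrt{2\log(4n)/M_1}\le\theta\rho/s,
$$
where the constant $\theta\le1$ is as small as we wish. The vector being thresholded equals $x'+A^*(b-Ax')+E(h-v)$. So for $k'=k$,
$$
\|y'-x'\|_2^2\le8k(\eta+\theta\rho/s)^2\le256\theta^2\|h\|_2^2+Ck\eta^2 .
$$
For small $\theta$, (\ref{J}) now yields
$$
J(y')-J(x')\le\tfrac12\big(J(y)-J(x')\big)+Ck\eta^2 .
$$
The final iterate $\hat x$ thus has $J(\hat x)-J(x')\le\sigma^2+Ck\eta^2$, and $\|\hat x-x'\|_2^2\le C(\sigma^2+k\eta^2)$ by (\ref{J}). Since $k\sigma^2+\|x-x'\|_2^2=\sum_j\min\{\sigma^2,x_j^2\}$, this proves (\ref{oracle}).
\end{proof}

\section{Relationship to Restricted Isometry Property}\label{s4}

We now turn to the second standard framework. In this section the columns have a common norm, and coherence refers to the normalized matrix.

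\begin{definition}[\cite{CT05}]
The restricted isometry constant of order $k$ is $\delta_k=\max\{1-\lambda_-(k),\lambda_+(k)-1\}$.
\end{definition}

Put $y_t=\sqrt{(t-1)/t}$. Cai and Zhang \cite{CZ} proved that basis pursuit recovers every $s$-sparse signal if $\delta_{ts}<y_t$ for some $t\ge4/3$. Little more is possible for any efficient method, even with the help of incoherence.

\begin{theorem}\label{rip}
Assume Gap-ETH and let $t\ge2$ be an integer. No randomized algorithm running in time $n^{o(\log\log n)}$ does either of the following with probability at least $1/2$ for all $s$-sparse $x$, given $A$, $s$ and $b=Ax$.
\begin{itemize}
\item[(1)] Recover $x$ whenever $\mu\le2/s$ and $\delta_{ts}\le\delta$, where $\delta$ is any fixed number larger than
$$
\delta_t^*=y_t+\frac{(1-y_t)^2}{3-y_t}.
$$
\item[(2)] Find a $(t-1)s$-sparse $\hat x$ with $\|b-A\hat x\|_2^2\le\|b\|_2^2/3$ whenever $\mu\le2/s$ and $\lambda_+(ts)/\lambda_-(ts)\le4t$.
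\end{itemize}
\end{theorem}

\begin{proof}
Use Theorem \ref{main} with $\beta=1/t$ and small $\varepsilon$. Then $\mu\le2/s$, and the $ts$-sparse eigenvalues lie in $[1-y_t-\varepsilon,2+\varepsilon]$.

For (1), multiply $A$ and $b$ by a rational number close to $\sqrt{2/(3-y_t)}$. This bounds $\delta_{ts}$ by a number as close as we wish to $(1+y_t)/(3-y_t)=\delta_t^*$.

For (2), note that $1-y_t>1/(2t)$. So for small $\varepsilon$ we have $\lambda_-(ts)\ge1/(2t)$ and $\lambda_+(ts)/\lambda_-(ts)\le4t$. A vector $\hat x$ as in (2) would satisfy
$$
\|\hat x-x\|_2^2\le2t\|b\|_2^2/3\le\tfrac23\|x\|_2^2,
$$
contrary to Theorem \ref{main}.
\end{proof}

\begin{remark}
The threshold for polynomial-time recovery in terms of $\delta_{ts}$ thus lies in $[y_t,\delta_t^*]$. This interval has length
$$
\frac1{t^2(1+y_t)^2(3-y_t)}<\frac1{6t^2}.
$$
It is contained in $[0.707,0.745]$ for $t=2$, in $[0.816,0.832]$ for $t=3$, and in $[0.866,0.875]$ for $t=4$. This gives a barrier of the kind asked for in \cite{C}.
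\end{remark}

\begin{remark}
Let $\varkappa$ denote the restricted condition number. Axiotis and Sviridenko \cite{AS} solve sparse least squares in polynomial time with $O(\varkappa s)$ nonzero entries. The result of \cite{LMW} conditionally excludes $O(\varkappa^{1-\gamma}s)$ entries for each $\gamma>0$. Part (2) shows, under Gap-ETH, that $(\varkappa/4-1)s$ entries are not enough when $\varkappa=4t$, even for noiseless data and incoherent matrices.
\end{remark}

\section{Conclusions and Discussion}\label{s5}

We have shown that the coherence and restricted isometry conditions of $\ell_1$ theory are close to the limits of all efficient methods. For well conditioned matrices with $\mu\le(1+\varepsilon)/s$, the oracle inequality is attainable with an absolute constant (Theorem \ref{quasi}), but not in polynomial time (Theorems \ref{main} and \ref{nooracle}). The same construction locates the computational threshold for $\delta_{ts}$ within $1/(6t^2)$ (Theorem \ref{rip}).

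All our lower bounds are conditional on Gap-ETH, and three gaps remain. We have not decided whether well conditioned matrices with $1/2<\mu s\le1$ admit an oracle inequality in polynomial time. The exact threshold inside $[y_t,\delta_t^*]$ is not determined. Finally, the running time needed on the class (\ref{nice}) is located only between $n^{c\log\log n}$ and $n^{C\log n}$.

\end{document}
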